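# The Exact Phase Transition for Counting *2D*-Principal Components under Arbitrary Pixel Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** The pixels of an image depend on one another in ways that are seldom known, yet two-dimensional principal component analysis (*2D*-PCA) must decide how many components to keep. Existing high-dimensional theory counts the outliers of the image covariance matrix within specified dependence models. We determine when the number of population components above a level $t$ can be found without such a model. The images are independent and satisfy moment bounds, and their internal dependence is arbitrary. The answer is governed by one index $\rho(t)$, the norm of a fourth-moment operator. If $\rho(t)<1$, a polynomial-time statistic recovers the count exactly. If $\rho(t)>1$ and $t$ lies above the population bulk, every rule that avoids wrong answers must decline to answer. Both statements hold at every distribution in the class, so the transition is not merely a worst-case boundary. The critical level can be estimated from the data. It can be smaller, by an arbitrarily large factor, than the level at which the image covariance matrix develops an outlier.

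*Key words and phrases:* Contiguity, Image Covariance Matrix, Phase Transition, Random Matrix Theory, *2D*-PCA.

## 1. Introduction

The rows of an image are correlated, differ in variability, and share random effects such as illumination. *2D*-PCA (Yang et al., 2004) reduces such data without vectorizing them. From images $W_1,\dots,W_n\in\mathbb R^{h\times p}$ with average $\overline W$, it forms the image covariance matrix

$$
G=\frac1{(n-1)h}\sum_{i=1}^n(W_i-\overline W)^\top(W_i-\overline W) \tag{1.1}
$$

and retains its leading eigenvectors. The population target is $\Sigma=\mathbb EG$, and the first decision is how many eigenvalues of $\Sigma$ stand out. When $p$ is comparable to $n$, the spectra of $G$ and $\Sigma$ differ substantially, in a way that depends on the dependence inside each image.

Li and Kuang (2024) approach this decision by sign flipping. Liu, Yang and Jiang (2026) derive a phase transition for $G$, and a sequential test, when rows form equicorrelated groups with a common eigenbasis. Their work extends the transitions of Baik, Ben Arous and Péché (2005), Bai and Yao (2012) and Ding and Yang (2021). Sample spectra are also understood for much more general ensembles (Bandeira et al., 2024; Fan et al., 2026). These results describe a particular matrix under a given model. They leave open what the data can reveal about $\Sigma$ when the model is unknown.

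Two further lines of work bear on that question. On the constructive side, Kong and Valiant (2017) estimate $\operatorname{tr}\Sigma^j$ without bias and analyze linear transforms of independent entries. Self-avoiding and non-backtracking walks recover low-rank signals from independent noise entries (Ding, Hopkins and Steurer, 2020; Stephan and Massoulié, 2022). Bao et al. (2026) estimate spikes under an unknown variance profile, again with independent entries. On the converse side, sharp detection limits are known for Gaussian or entrywise independent noise (Onatski, Moreira and Hallin, 2013; Perry et al., 2018; De and Kunisky, 2025). Those arguments use the explicit form of the noise law.

We obtain matching results in both directions from moment bounds alone. The contributions are the following.

1. We introduce an index $\rho(t)$ and prove that, at every law with $\rho(t)>1$, no procedure can rule out an additional leading component above $t$. The proof needs no density, symmetry or independence among pixels.

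2. When $\rho(t)<1$, we recover the count exactly and in polynomial time, using only fourth moments. In the model of Liu, Yang and Jiang (2026), this counts components that produce no outlier of $G$.

3. We estimate $\rho(t)$ and obtain a single rule that attains the boundary at all laws simultaneously.

Section 2 sets up the model and treats the bulk phase. Section 3 treats the spiked phase, and Section 4 combines the two into the main result, Theorem 3. Section 5 concludes. All proofs are in the Supplementary Materials below.

## 2. Bulk Phase: Components That Cannot Be Excluded

### 2.1 Model Formulation

Let $W$ have law $P=P_n$ on $\mathbb R^{h\times p}$, and put

$$
X=W-\mathbb EW,\qquad A=h^{-1}X^\top X,\qquad \Sigma=\mathbb EA .
$$

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$. For a fixed level $t>0$, the number of *2D*-principal components is $K(t)=\#\{j:\lambda_j>t\}$.

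We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For a random vector or matrix, $\|\cdot\|_q$ is the $L^q$ norm of its Euclidean or operator norm.

**Assumption 1.** The images $W_1,\dots,W_n$ are independent with law $P$, the height $h$ is fixed, and $p/n\to c\in(0,\infty)$.

**Assumption 2.** For each $q\ge2$ there is a constant $L_q$ such that $\|Xu\|_q\le L_q$ for all $n$ and all unit $u\in\mathbb R^p$.

**Assumption 3.** For some $\delta>0$ and all large $n$, $\min_j|t-\lambda_j|\ge\delta$.

Assumption 2 covers all uniformly sub-Gaussian laws and does not imply the Marčenko–Pastur law. Assumption 3 only keeps $t$ away from the jumps of $K$.

Define the $p^2\times p^2$ matrix $\mathcal S=n^{-1}\mathbb E\{(A-\Sigma)\otimes(A-\Sigma)\}$. For $D\succeq0$, let

$$
\rho[D]=\big\|(D^{1/2}\otimes D^{1/2})\,\mathcal S\,(D^{1/2}\otimes D^{1/2})\big\|,
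\qquad
\rho(t)=\rho\big[\,|tI-\Sigma|^{-1}\big], \tag{2.1}
$$

where $|tI-\Sigma|$ is the matrix absolute value.

**Example 1.** Suppose $X$ is Gaussian and its rows $r,s$ have cross-covariance $\Phi_{rs}\Sigma$, where $\Phi$ is a correlation matrix. Then

$$
\rho(t)=\frac{\operatorname{tr}\Phi^2}{nh^2}\sum_{j=1}^p\frac{\lambda_j^2}{(t-\lambda_j)^2}+O(n^{-1}). \tag{2.2}
$$

For $h=1$, the inequality $\rho(t)<1$ is the classical condition for a distant spike (Bai and Yao, 2012). Now multiply $X$ by an independent bounded illumination factor $\xi$ with $\mathbb E\xi^2=1$. Every pixel covariance is unchanged, but the leading term of (2.2) is multiplied by $\mathbb E\xi^4$.

### 2.2 Contiguity at Every Distribution

**Theorem 1** (Bulk phase). *Suppose Assumptions 1–3 hold, $K(t)=o(p)$ and $\liminf\rho(t)>1$. For all large $n$ there are laws $\{P_g:g\in\mathcal G_n\}$ and a prior $\pi_n$ on $\mathcal G_n$ such that:*

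*(i) every $P_g$ satisfies Assumptions 2–3, with constants independent of $g$ and $n$;*

*(ii) the population image covariance of every $P_g$ has more than $K(t)$ eigenvalues above $t$;*

*(iii) for any events $E_n$, if $\int P_g^{\otimes n}(E_n)\,\pi_n(dg)\to0$, then $P^{\otimes n}(E_n)\to0$.*

The laws $P_g$ reweight $P$ along a Gaussian random direction $g$. The usual second moment of the likelihood ratio involves large deviations of $P$, over which we have little control. We instead choose the weights so that the posterior of $g$ is nearly Gaussian, and bound the likelihood ratio from below by Jensen's inequality.

The posterior precision is an analogue of the Bethe Hessian (Saade, Krzakala and Zdeborová, 2014). We control its inverse one image at a time, borrowing sequential resolvent updates from Srivastava and Vershynin (2013) and the idea of characteristics from von Soosten and Warzel (2019).

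## 3. Spiked Phase: Exact Recovery of the Count

Fix $\delta\in(0,1/2]$, and put $T=t+L_4^2+1$ and $\eta=\delta^2/8$. Let $\mathcal D_\pm$ be the disjoint closed discs with centers $t\pm T$ and radius $T-\eta/2$. By Runge's theorem there is a real polynomial $f_0$ with $|f_0|\le0.1$ on $\mathcal D_-$ and $|f_0-1|\le0.1$ on $\mathcal D_+$. Let $s$ be the smallest odd integer exceeding $5\log p$, and define

$$
f=\sum_{j>s/2}\binom sj f_0^{\,j}(1-f_0)^{s-j},\qquad f(z)=\sum_{j=0}^k\beta_jz^j .
$$

The degree $k$ is $O(\log p)$.

Split the sample into $B=\lceil4k/\delta\rceil$ groups of $\lfloor n/B\rfloor$ images, and let $G_b$ be the matrix (1.1) computed from group $b$. With $(B)_j=B!/(B-j)!$, set

$$
U=\beta_0p+\sum_{j=1}^k\frac{\beta_j}{(B)_j}\sum_{b_1,\dots,b_j\ \mathrm{distinct}}\operatorname{tr}(G_{b_1}\cdots G_{b_j}). \tag{3.1}
$$

Let $\widehat K(t)$ be the integer in $[0,p]$ nearest to $U$.

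**Theorem 2** (Spiked phase). *Suppose Assumption 1 holds, Assumption 2 holds for $q=4$, $\min_j|t-\lambda_j|\ge\delta$ and $\rho(t)\le1-\delta$. Then, for all large $n$,*

$$
\Pr\{\widehat K(t)\ne K(t)\}\le Cp^{-2},
$$

*uniformly over laws with the given $L_4$ and $\delta$. The statistic is computable in polynomially many arithmetic operations.*

**Remark 1.** Theorem 2 places no restriction on the size of $K(t)$. The unbiasedness of (3.1) is the principle used by Kong and Valiant (2017), and its computation follows color coding (Alon, Yuster and Zwick, 1995). The main step is a variance bound with the exact exponential rate under arbitrary dependence. It shows that crossing pairings are small, as in Bandeira, Boedihardjo and van Handel (2023), using an ordering argument related to Mingo and Speicher (2012).

## 4. Determining the Number of *2D*-Principal Components

The phase is unknown to the statistician, but the data identify it.

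**Lemma 1.** *Suppose Assumption 1 holds and Assumption 2 holds for $q=8$. Fix a continuous function $w>0$ on $[0,\infty)$ and $\epsilon>0$. There is a polynomial-time statistic $\widehat\rho$ such that $\Pr\{|\widehat\rho-\rho[w(\Sigma)]|>\epsilon\}\to0$, uniformly over laws with the given $L_8$.*

**Algorithm 1** (Counting at level $t$, given $L_8$ and $\delta$).

1. Compute $\widehat\rho$ for $w(x)=1/\max(|t-x|,\delta)$ and $\epsilon=\delta$.
2. If $\widehat\rho\le1-2\delta$, return $\widehat K(t)$.
3. Otherwise return $*$, meaning that the count is undetermined.

More generally, a *rule* is a sequence of statistics $\widetilde K$ with values in $\{0,\dots,p\}\cup\{*\}$. It is *valid* if $\Pr(\widetilde K\notin\{K(t),*\})\to0$ along every sequence of laws satisfying Assumptions 1–3. No limit is placed on its computation.

**Theorem 3** (Phase transition). *Fix $t>0$ and consider sequences of laws satisfying Assumptions 1–3.*

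*(i) There is one valid rule such that $\Pr\{\widetilde K=K(t)\}\to1$ along every sequence with $\limsup\rho(t)<1$.*

*(ii) Along every sequence with $\liminf\rho(t)>1$ and $K(t)=o(p)$, every valid rule satisfies $\Pr(\widetilde K=*)\to1$.*

The rule in (i) is Algorithm 1 with $L_8$ and $1/\delta$ increasing slowly, so it needs no knowledge of the law. If bounds on these constants are known, Algorithm 1 itself applies and runs in polynomial time.

For spiked populations, the transition occurs at a single level. Let $e_j$ be the eigenvectors of $\Sigma$, let $M=o(p)$, and define

$$
\rho_M(x)=\rho\Big[\sum_{j>M}(x-\lambda_j)^{-1}e_je_j^\top\Big],\qquad x>\lambda_{M+1}.
$$

**Corollary 1** (Critical level). *Suppose Assumptions 1–2 hold and $\rho_M(\lambda_*)=1$ for some $\lambda_*\ge\lambda_{M+1}+\delta$, where $\delta>0$ is fixed.*

*(i) Let $t>\lambda_{M+1}$ satisfy Assumption 3. Theorem 3(i) applies if $\liminf(t-\lambda_*)>0$, and Theorem 3(ii) applies if $\limsup(t-\lambda_*)<0$.*

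*(ii) If $\Sigma$ has no eigenvalue in $(\lambda_*,\lambda_*+\delta)$, a polynomial-time statistic using only $L_8$ and $\delta$ equals $K(\lambda_*)$ with probability tending to one.*

**Example 2.** In Example 1, let $\Sigma$ be the identity with finitely many spikes, and let $\Phi$ be block equicorrelated. This is a case of the model of Liu, Yang and Jiang (2026). Put $\gamma=c/h$, and let $\langle\cdot\rangle$ denote the average over the eigenvalues $b$ of $\Phi$. The limit of our critical level, and their threshold for a spike to produce an outlier of $G$, are

$$
\lambda_*=1+\sqrt{\gamma\langle b^2\rangle},\qquad
\lambda_G=1+\frac{\sqrt{\gamma\langle y^2\rangle}}{\langle y\rangle},\qquad y=\frac b{1-\gamma vb},
$$

where $v\in(0,1/(\gamma\max b))$ solves $\gamma v^2\langle y^2\rangle=1$.

We have $\lambda_*<\lambda_G$ whenever $\Phi$ has two distinct positive eigenvalues. If $h=c=m^2$, with $m\ge2$ identical rows and all others independent, then $\lambda_*\le1+\sqrt2$ while $\lambda_G\ge(m+1)/2$.

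**Remark 2.** Theorem 3(ii) does not say that every component below $\lambda_*$ is invisible. It says that a list of components reaching below $\lambda_*$ cannot be certified as complete unless further structure is assumed.

## 5. Conclusion

The equation $\rho(t)=1$ is the exact boundary for counting leading *2D*-principal components when pixel dependence is unknown. It holds at each distribution and generally differs from the outlier threshold of $G$.

The results are asymptotic. The constants in (3.1) are large, and we make no claim about performance at practical sample sizes. We have not treated the critical case $\rho(t)\to1$, the converse when a positive fraction of the eigenvalues exceeds $t$, or the converse under only four moments.

## Supplementary Materials

Throughout, $C$ and $c_0$ denote positive constants independent of $n$. They may change between occurrences, and $C$ may depend on a moment order $q\ge2$. A prime on a random object denotes an independent copy. An event is *overwhelming* if its complement has probability $O(n^{-d})$ for every $d$.

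### S1. Preliminaries

For deterministic $M$, Minkowski's inequality gives

$$
\big\|\,\|XM\|_F\big\|_q\le L_q\|M\|_F,\qquad
\big\|\,\|XMX'^\top\|_F\big\|_q\le L_q^2\|M\|_F. \tag{S.1}
$$

In particular, $\operatorname{tr}(AA')=h^{-2}\|XX'^\top\|_F^2$ has $L^q$ norm at most $L_{2q}^4p$.

Call a centered real symmetric random matrix $Z$ *diffuse* if

$$
\mathbb E(u^\top Zv)^2\le C/p\quad\text{for all unit }u,v,\qquad \|\mathbb E(Z\otimes Z)\|_F\le C .
$$

The last norm squared equals $\mathbb E\{\operatorname{tr}(ZZ')\}^2$. Hence (S.1) with $q=4$ shows that $(A-\Sigma)/\sqrt n$ and $A_{12}/\sqrt n$ are diffuse, where $A_{ij}=(X_i^\top X_j+X_j^\top X_i)/h$.

If $G^{(N)}$ is (1.1) computed from $N\ge2$ images, then

$$
G^{(N)}-\Sigma=\frac1N\sum_i(A_i-\Sigma)-\frac1{N(N-1)}\sum_{i<j}A_{ij}.
$$

The summands are uncorrelated. Thus $Z=\sqrt{N/n}\,(G^{(N)}-\Sigma)$ is diffuse, uniformly in $N$, and

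$$
\mathcal S_N:=\mathbb E(Z\otimes Z)\quad\text{satisfies}\quad\|\mathcal S_N-\mathcal S\|_F\le C/N. \tag{S.2}
$$

The functional $\rho[D]$ is homogeneous of degree two. It is monotone, because $D_1\preceq D_2$ implies $D_1^{1/2}=OD_2^{1/2}$ with $\|O\|\le1$. If an orthogonal projection $\Pi$ commutes with $D$, then

$$
|\rho[D]-\rho[D(I-\Pi)]|\le C\|D\|^2\sqrt{\operatorname{rank}(\Pi)/p}. \tag{S.3}
$$

Indeed, for unit $e,u$, the vector $\mathcal S(e\otimes u)$, read as a matrix, has operator norm at most $C/p$. Its length is therefore at most $C/\sqrt p$. Summing over a basis of the range of $\Pi$ gives $\|\mathcal S(\Pi\otimes I)\|^2\le C\operatorname{rank}(\Pi)/p$. The same holds for $I\otimes\Pi$, and (S.3) follows.

### S2. The Posterior Precision Matrix

**Lemma S1.** *Let $a,a_1,\dots,a_n$ be i.i.d. $p\times h$ matrices with $\|a\|\le C$ and $\|a^\top u\|_q\le C_qn^{-1/2}$ for all $q$ and all unit $u$. Put $\Theta=\mathbb Eaa^\top$ and $\mathcal T(M)=n\mathbb E(aa^\top Maa^\top)$. Suppose $\|\mathcal T(M)\|_F\le(1-c_0)\|M\|_F$ for all $M$. Define*

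$$
H=I+n\Theta-\sum_ia_i(I+a_i^\top a_i)^{-1}a_i^\top,\qquad
\Lambda=e^{n\operatorname{tr}\Theta/2}\Big\{\det H\prod_i\det(I+a_i^\top a_i)\Big\}^{-1/2}.
$$

*There is an overwhelming event $\mathcal A$, determined by $a_1,\dots,a_n$, on which $H\succ0$ and $\max_i\|a_i^\top H^{-1}a_i\|\le C$. Moreover,*

$$
\|1_{\mathcal A}\,a^\top(H^{-1}-I)a\|_q\le C_qn^{-1/2}\quad\text{for all }q,\qquad 1_{\mathcal A}\log\Lambda\ge-O_P(1).
$$

*Proof.* Note that $\|\Theta\|\le C/n$. Start from $\Gamma_0=I$. At step $i$, write $\Gamma=\Gamma_{i-1}$ and define

$$
J=(\Gamma^{-1}+\Theta)^{-1},\qquad \varepsilon_i=a_i^\top(J-I)a_i,
$$

$$
\omega_i=\{(I-\varepsilon_i)^{-1}-I\}1\{\|\varepsilon_i\|\le1/2\},\qquad
\Gamma_i=J+Ja_i(I+\omega_i)a_i^\top J .
$$

Then $\Gamma_i\succ0$ and $\|\omega_i\|\le\min(1,2\|\varepsilon_i\|)$. If all $\|\varepsilon_i\|\le1/2$, Woodbury's identity gives $\Gamma_n=H^{-1}$. The resolvent identity yields $J\Theta J\preceq\Gamma-J\preceq\Gamma\Theta\Gamma$ and

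$$
\Delta_i:=\Gamma_i-\Gamma=J(a_ia_i^\top-\Theta)J+Ja_i\omega_ia_i^\top J-J\Theta\Gamma\Theta J. \tag{S.4}
$$

Let $\tau$ be the first $i$ such that $\operatorname{tr}\Gamma_i^k>\alpha_kn$ for some $2\le k\le100$, with $\tau=\infty$ if there is none. The constants $\alpha_k>\sup p/n$ are chosen below, and $C$ may depend on them unless stated otherwise. All estimates at step $i$ are made on the predictable event $\{i\le\tau\}$. There,

$$
\operatorname{tr}J^k\le\alpha_kn,\qquad\|J\|\le\|\Gamma\|\le Cn^{0.01},\qquad\|\Gamma-J\|\le Cn^{-0.98}.
$$

Append to $a$ an independent column, uniform on $\{\pm p^{-1/2}\}^p$, and call the result $b$. The bounds (S.1) hold for $\sqrt n\,b^\top$ and $\sqrt n\,a_i^\top$. For a matrix $M$ determined by $a_1,\dots,a_n$, put

$$
[M]_q=\|b^\top Mb\|_q,\qquad\chi(M)=(\mathbb E_b\|b^\top Mb\|^2)^{1/2}.
$$

Jensen's inequality, the Cauchy–Schwarz inequality and (S.1) give

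$$
\|\chi(M)\|_q\le[M]_q,\quad|\operatorname{tr}M|\le p\chi(M),\quad\|\mathcal T(M)\|\le C\chi(M),\quad[JMJ]_q\le C\|M\|_q. \tag{S.5}
$$

Also $\chi(M)\le C\|M\|$. Write $\mathbb E_i$ for expectation over $a_i$.

*Step 1: the first power.* By (S.1), $[Ja_i(I+\omega_i)a_i^\top J]_q\le C/n$. Moreover, $\|\mathbb E_i(a_i\omega_ia_i^\top)\|\le Cn^{-1}\chi(J-I)$. The last term of (S.4) has norm at most $Cn^{-1.9}$.

Split (S.4) into its conditional mean and a martingale difference. Burkholder's inequality and (S.5) show that $x_i=[\Gamma_{i\wedge\tau}-I]_q$ satisfies

$$
x_i\le Cn^{-1/2}+Cn^{-1}\sum_{j<i}x_j .
$$

By Gronwall's inequality,

$$
[\Gamma_{i\wedge\tau}-I]_q+\|\varepsilon_i1\{i\le\tau\}\|_q\le Cn^{-1/2}. \tag{S.6}
$$

*Step 2: the second power.* This is where the contraction hypothesis enters. Let $V=\sum_{j\ge0}\mathcal T^j(I)$. Then $V=I+\mathcal T(V)\succeq I$ and $\operatorname{tr}V\le p/c_0$. Also $\|\mathcal T(V)\|\le C\chi(V)\le Cn^{-1}\operatorname{tr}V\le C$. Put

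$$
Y_i=V-(i/n)\mathcal T(V)\succeq I,\qquad\mathcal E_i=\Gamma_iY_i\Gamma_i-V .
$$

Then $\mathcal E_0=0$ and

$$
\mathcal E_i-\mathcal E_{i-1}=\Delta_iY_i\Gamma+\Gamma Y_i\Delta_i+\Delta_iY_i\Delta_i-n^{-1}\Gamma\mathcal T(V)\Gamma .
$$

Inserting (S.4) in the first three summands produces terms of three kinds.

- The term $J(a_ia_i^\top-\Theta)JY_i\Gamma$ and its transpose are martingale differences with $[\cdot]_q\le Cn^{-0.9}$.
- The term $Ja_ia_i^\top JY_iJa_ia_i^\top J$ obeys the same bound. Its conditional mean is $n^{-1}J\mathcal T(JY_iJ)J$.
- Each other term either contains two factors $\Theta$, and has norm at most $Cn^{-1.9}$, or has the form $M_1a_iOa_i^\top M_2$ and contains a factor $\Theta$ or $\omega_i$. Here $M_1,M_2$ are predictable and $O$ is $h\times h$. By (S.6), every $L^q$ norm of $\|M_1\|\|O\|\|M_2\|$ is at most $Cn^{-0.4}$. Hölder's inequality then gives $[\cdot]_q\le Cn^{-1.4}$.

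Furthermore,

$$
n^{-1}\{J\mathcal T(JY_iJ)J-\Gamma\mathcal T(V)\Gamma\}=n^{-1}J\mathcal T(\mathcal E_{i-1})J+O(n^{-1.9})
$$

in operator norm. By (S.5), the first term on the right has $[\cdot]_q\le Cn^{-1}[\mathcal E_{(i-1)\wedge\tau}]_q$. The inequalities of Burkholder and Gronwall now give $[\mathcal E_{i\wedge\tau}]_q\le Cn^{-0.4}$ for every $q$. Hence, on an overwhelming event,

$$
\operatorname{tr}\Gamma_i^2\le\operatorname{tr}(\Gamma_iY_i\Gamma_i)\le\operatorname{tr}V+n\qquad\text{for all }i\le\tau\wedge n .
$$

Choose $\alpha_2>1+\sup_n\operatorname{tr}V/n$.

*Step 3: higher powers.* Let $3\le k\le100$. Convexity of $M\mapsto\operatorname{tr}M^k$ on positive matrices gives $\operatorname{tr}\Gamma^k\ge\operatorname{tr}J^k+k\operatorname{tr}(\Theta J^{k+1})$. Expanding $\Gamma_i^k$ therefore yields

$$
\operatorname{tr}\Gamma_i^k-\operatorname{tr}\Gamma^k\le k\operatorname{tr}\{(a_ia_i^\top-\Theta)J^{k+1}\}+k\operatorname{tr}(\omega_ia_i^\top J^{k+1}a_i)+C_k\sum\prod_{r=1}^l\|a_i^\top J^{j_r}a_i\| .
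$$

Here $C_k$ depends only on $k$ and $h$. The sum is over $l\ge2$ and $j_r\ge2$ with $\sum_r j_r=k+l$. Every $j_r$ is less than $k$, except when $l=2$ and $\{j_1,j_2\}=\{2,k\}$.

The conditional $L^q$ norm of $a_i^\top J^ja_i$ is at most $\operatorname{tr}J^j/n$ times a constant free of the $\alpha$'s. So the last term above has conditional mean at most $d_k(1+\operatorname{tr}\Gamma^k/n)$, where $d_k$ depends on $\alpha_2,\dots,\alpha_{k-1}$ but on no later $\alpha$.

Each of the three terms has $L^q$ norm at most $Cn^{0.01}$. The second has $L^q$ norm at most $Cn^{-0.49}$ by (S.6). Thus the partial sums of the second term, and of the martingale parts of the other two, are $O(n^{0.51})$ in every $L^q$. On an overwhelming event,

$$
\operatorname{tr}\Gamma_i^k\le p+n+d_k\sum_{j<i}(1+\operatorname{tr}\Gamma_j^k/n)\qquad\text{for all }i\le\tau\wedge n .
$$

Choose successively $\alpha_k>\sup_n(p/n+1+d_k)e^{d_k}$. Gronwall's inequality and Step 2 show that $\{\tau=\infty\}$ is overwhelming.

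*Step 4: conclusion.* By (S.6), the event that $\tau=\infty$ and all $\|\varepsilon_i\|\le1/2$ is overwhelming. On it, $H^{-1}=\Gamma_n\succ0$. At the last step $a_n^\top Ja_n=a_n^\top a_n+\varepsilon_n$ is bounded, so $\|a_n^\top H^{-1}a_n\|\le C$. Since $H$ is a symmetric function of the $a_i$, the same bound is overwhelming for every $i$. Let $\mathcal A$ be the intersection of these events. The moment bound follows from (S.6).

On $\mathcal A$, the determinant lemma and $\log(1+x)\le x$ give

$$
\begin{aligned}
2\log\Lambda&=\sum_i\{\operatorname{tr}\Theta-\log\det(I+\Theta\Gamma_{i-1})-\log\det(I-\varepsilon_i)\}\\
&\ge\sum_i\big[\operatorname{tr}\varepsilon_i-\mathbb E_i\operatorname{tr}\varepsilon_i-\operatorname{tr}\{\Theta(\Gamma-J)\}\big].
\end{aligned}
$$

The martingale here, stopped at $\tau$, has bounded variance by (S.6). Finally, $\operatorname{tr}\{\Theta(\Gamma-J)\}\le\|\Theta\|^2\operatorname{tr}\Gamma^2\le C/n$. ∎

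### S3. Proof of Theorem 1

Write $\mathbb E$ for expectation under $P$, and $\mathbb E_g$ for expectation over $g\sim\mathcal N(0,I_p)$.

*Step 1: the strength of the perturbation.* Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $t$. Put

$$
D=(tI-\Sigma)^{-1}(I-\Pi),\qquad E=\{\|X\|_F^2\le T_0p\},\qquad\widetilde A=D^{1/2}AD^{1/2}1_E .
$$

By (S.3), $\rho[D]=\rho(t)+o(1)$. Removing the centering from $\mathcal S$ changes it by $O(1/n)$ in operator norm. Also,

$$
\|\mathbb E\{(A\otimes A)1_{E^c}\}\|_F^2\le\|\operatorname{tr}(AA')\|_4^2\,P(E^c)\le Cp^2/T_0 .
$$

For a large constant $T_0$, therefore, $\rho_0=\|n^{-1}\mathbb E(\widetilde A\otimes\widetilde A)\|$ lies in $[1+c_0,C]$. Define

$$
M_g=\frac1{2n}\mathbb E\{(g^\top\widetilde Ag-\operatorname{tr}\widetilde A)\widetilde A\},\qquad\nu_j=\mathbb E_g\lambda_j(M_g),
$$

with eigenvalues in decreasing order. We have $\|M_g-M_{g'}\|\le Cn^{-1}|g-g'||g+g'|$. The Gaussian Poincaré inequality gives $\operatorname{Var}\lambda_j(M_g)\le C/n$. Moreover,

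$$
\sum_j\nu_j^2\le\mathbb E_g\|M_g\|_F^2=\frac1{2n^2}\mathbb E\{\operatorname{tr}(\widetilde A\widetilde A')\}^2\le C. \tag{S.7}
$$

The map $Y\mapsto n^{-1}\mathbb E(\widetilde AY\widetilde A)$ is self-adjoint, has norm $\rho_0$, and preserves positive semidefiniteness. The spectral radius of a positive map is an eigenvalue with a positive semidefinite eigenvector (Evans and Høegh-Krohn, 1978). Take a real such eigenvector $Y$ with $\|Y\|_F=1$. Since $\mathbb E_g|Yg|^2=1$ and $\mathbb E_g|Yg|^4\le3$,

$$
\rho_0=n^{-1}\mathbb E\operatorname{tr}(\widetilde AY\widetilde AY)=\mathbb E_g\{(Yg)^\top M_gYg\}\le\mathbb E_g\{\lambda_1(M_g)|Yg|^2\}=\nu_1+o(1).
$$

By (S.7), only boundedly many $\nu_j$ exceed $1/2$. We can thus choose a deterministic $\theta$ with $\theta^{-1}\in[\rho_0^{2/3},\rho_0^{3/4}]$ and $\min_j|\theta^{-1}-\nu_j|\ge c_0$. Then $\theta^2\rho_0\le1-c_0$. With probability tending to one,

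$$
I-\theta M_g\ \text{has a negative eigenvalue and}\ \|(I-\theta M_g)^{-1}\|\le C. \tag{S.8}
$$

*Step 2: the alternatives.* Put $a=\{\theta/(nh)\}^{1/2}D^{1/2}X^\top1_E$, so that $aa^\top=\theta\widetilde A/n$. This matrix satisfies the hypotheses of Lemma S1, since $\mathcal T$ has norm $\theta^2\rho_0$. Define

$$
\phi_g(a)=\det(I+a^\top a)^{-1/2}\exp\{\tfrac12g^\top a(I+a^\top a)^{-1}a^\top g\},\qquad
\psi_g(a)=\tfrac12(|a^\top g|^2-\|a\|_F^2).
$$

For a large constant $\kappa$, set

$$
\bar\phi_g=\min(\phi_g,n^\kappa),\qquad r_g=\bar\phi_g-1-\psi_g,\qquad z_g=\mathbb E\bar\phi_g,\qquad dP_g=z_g^{-1}\bar\phi_g\,dP .
$$

As a function of $g$, $\phi_g(a)$ is the density of $\mathcal N(0,I+aa^\top)$ relative to $\mathcal N(0,I)$. Let $\Upsilon=a^\top a'$, and let primed functions be evaluated at $a'$. For $\|\Upsilon\|<1$, Gaussian integration gives

$$
\mathbb E_g\phi_g\phi_g'=\det(I-\Upsilon\Upsilon^\top)^{-1/2},\qquad
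\mathbb E_g\phi_g\psi_g'=\mathbb E_g\psi_g\psi_g'=\tfrac12\|\Upsilon\|_F^2 .
$$

The matrix $a(I+a^\top a)^{-1}a^\top$ has rank at most $h$ and norm at most $1-c_0$. Its sum with its primed version has norm at most $1-c_0+\|\Upsilon\|$. Hence, when $\|\Upsilon\|\le c_0/2$, the product $(1+\phi_g+|\psi_g|)(1+\phi_g'+|\psi_g'|)$ is bounded in $L^s$ over $g$, for some $s>1$. Also $\Pr_g(\phi_g>n^\kappa)\le n^{-\kappa}$. For large $\kappa$, Hölder's inequality controls the truncation and gives

$$
|\mathbb E_gr_gr_g'|\le C\|\Upsilon\|^4+Cn^{-2}.
$$

For all other pairs, $|\mathbb E_gr_gr_g'|\le Cn^{2\kappa}$. Since $\|\Upsilon\|_q\le C_qn^{-1/2}$ for every $q$, we conclude that $\|\mathbb E_gr_gr_g'\|_2\le Cn^{-2}$.

It follows that, for any matrix-valued function $\Psi$ of $W$,

$$
\mathbb E_g\|\mathbb E(r_g\Psi)\|_F^2\le Cn^{-2}\|\operatorname{tr}(\Psi^\top\Psi')\|_2,\qquad
\mathbb E_g\|\mathbb E(\psi_g\Psi)\|_F^2\le Cn^{-1}\|\operatorname{tr}(\Psi^\top\Psi')\|_2 .
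$$

For $\Psi=1,\ X,\ \Pi A,\ A$, the norm on the right is respectively $O(1)$, $O(\sqrt p)$, $O(\sqrt{pK(t)})$ and $O(p)$, by (S.1). Thus $z_g\to1$ and $\|\mathbb E(\bar\phi_gX)\|_F\to0$ in probability. The image covariance $\Sigma_g$ of $P_g$ consequently satisfies

$$
\|\Sigma_g-\Sigma-(I-\Pi)\mathbb E(\psi_gA)(I-\Pi)\|\to0\quad\text{in probability}.
$$

Up to this error, $tI-\Sigma_g$ is block diagonal. On the range of $\Pi$ it is at most $-\delta I$. On the complement it equals $D^{-1/2}(I-\theta M_g)D^{-1/2}$. By (S.8), with probability tending to one, $t$ is bounded away from the spectrum of $\Sigma_g$, and $\Sigma_g$ has more than $K(t)$ eigenvalues above $t$.

For the moment bounds, let $u(g)=\mathbb E\phi_g^s$, with $s>1$ close to one. Then $\mathbb E_gu\le C$, and Hölder's inequality gives

$$
|\nabla u|\le Cn^{-1/2}\{\mathbb E(\phi_g^{s^2}|a^\top g|^s)\}^{1/s}.
$$

Hence $\mathbb E_g|\nabla u|\le Cn^{-1/2}$. The Gaussian inequality $\mathbb E_g|u-\mathbb E_gu|\le\sqrt{\pi/2}\,\mathbb E_g|\nabla u|$ (Pisier, 1986) shows that $u\le C$ with probability tending to one. When also $z_g\ge1/2$, Hölder's inequality transfers Assumption 2 from $P$ to $P_g$.

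Let $\mathcal G_n$ be the set on which all these properties hold. Its Gaussian measure tends to one. Let $\pi_n$ be the Gaussian law conditioned on $\mathcal G_n$. This proves (i) and (ii).

*Step 3: the likelihood ratio.* Conditioning on $\mathcal G_n$ changes the mixture by $o(1)$ in total variation. It therefore suffices to prove (iii) for $Q=\mathbb E_gP_g^{\otimes n}$. Its density relative to $P^{\otimes n}$ is

$$
\mathcal L=\mathbb E_g\Big\{z_g^{-n}\prod_i\bar\phi_g(a_i)\Big\}.
$$

Work on the event $\mathcal A$ of Lemma S1, and let $\mu=\mathcal N(0,H^{-1})$. The standard Gaussian measure multiplied by $e^{-n\mathbb E\psi_g}\prod_i\phi_g(a_i)$ is exactly $\Lambda\mu$. Using $\log z_g\le z_g-1$ and then Jensen's inequality, we obtain

$$
\log\mathcal L\ge\log\Lambda-n\,\mathbb E_a\!\int r_g(a)\,\mu(dg)-\sum_i\int\{\log\phi_g(a_i)-\kappa\log n\}_+\,\mu(dg). \tag{S.9}
$$

We have $\log\phi_g(a_i)\le|a_i^\top g|^2/2$, and $a_i^\top g$ has bounded covariance under $\mu$. So the last sum is $o(1)$ for large $\kappa$.

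For the middle term, put $\varepsilon=a^\top(H^{-1}-I)a$. If $\|\varepsilon\|\le1/2$, then

$$
\int r_g(a)\,\mu(dg)\le\det(I-\varepsilon)^{-1/2}-1-\tfrac12\operatorname{tr}\varepsilon\le C\|\varepsilon\|^2 .
$$

Otherwise the integral is at most $n^\kappa+h\|\varepsilon\|$. In both cases it is at most $C\|\varepsilon\|^2+n^\kappa(2\|\varepsilon\|)^q$. For $q\ge2\kappa+2$, Lemma S1 shows that this bound, restricted to $\mathcal A$, has expectation $O(1/n)$.

Thus (S.9) gives $\log\mathcal L\ge-O_P(1)$ under $P^{\otimes n}$. Finally, for every $\epsilon>0$,

$$
P^{\otimes n}(E_n)\le P^{\otimes n}(\mathcal L<\epsilon)+Q(E_n)/\epsilon .
$$

Letting $n\to\infty$ and then $\epsilon\to0$ proves (iii). ∎

### S4. Proof of Theorem 2

A *chain* is a function $F(Z_1,\dots,Z_m)=u^\top Z_1O_1Z_2\cdots O_{m-1}Z_mv$, where the deterministic complex vectors $u,v$ and matrices $O_j$ have norm at most one.

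**Lemma S2.** *Let $Z_1,\dots,Z_m$ be i.i.d. diffuse matrices with $\|\mathbb E(Z_1\otimes Z_1)\|\le r$, where $1/2\le r\le1$. For large $p$, every $m\le p^{1/9}$ and every chain $F$,*

$$
\sum_{\pi\in S_m}\big|\mathbb E\,F(Z_1,\dots,Z_m)\overline{F(Z_{\pi(1)},\dots,Z_{\pi(m)})}\big|\le Cm^6r^m .
$$

*Proof.* Consider the tensor $\mathsf T_{ijkl}=\mathbb EZ_{ij}Z_{kl}$. Call $i,j$ its upper indices and $k,l$ its lower indices. Dividing the indices into inputs and outputs turns $\mathsf T$ into a matrix. We use three bounds.

(a) With one upper and one lower input, the operator norm is at most $r$. This follows from the symmetry of $Z$.

(b) With exactly one input or exactly one output, the operator norm is at most $\zeta=Cp^{-1/4}$.

(c) After some indices are contracted with vectors of length at most one, every division has norm at most $\|\mathsf T\|_F\le C$.

To prove (b), diagonalize the covariance of $Z$ as $\mathsf T_{ijkl}=\sum_d\mu_d(M_d)_{ij}(M_d)_{kl}$, with $\mu_d\ge0$ and orthonormal symmetric $M_d$. For a real unit vector $u$, put $x_d=\mu_d|M_du|^2$. Diffuseness gives $x_d\le C/p$, $\sum x_d=\mathbb E|Zu|^2\le C$ and $\sum\mu_d^2\le C$. Contracting one index with $u$ leaves a tensor of squared Frobenius norm

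$$
\sum\mu_dx_d\le\Big(\sum\mu_d^2\Big)^{1/2}\Big(\sum x_d^2\Big)^{1/2}\le Cp^{-1/2}.
$$

The expectation indexed by $\pi$ is a contraction of $m$ copies of $\mathsf T$, placed at vertices $1,\dots,m$. Upper edges follow the path $1,\dots,m$. Lower edges follow the path $\pi(1),\dots,\pi(m)$. Each edge carries a matrix of norm at most one.

Given any ordering of the vertices, direct each edge from its earlier to its later endpoint. Contracting vertices in that order composes their input-to-output matrices, each tensored with an identity. The contraction is therefore bounded by the product of their operator norms.

Call $\{j,j+1\}$ a *break* if it is not a lower edge, and let $d$ be the number of breaks. At most six breaks meet the terminal vertices $1,m,\pi(1),\pi(m)$. Among the other breaks, select at least $(d-6)_+/2$ disjoint ones.

Call a nonterminal vertex *turning* if its lower neighbors are both smaller or both larger than it. Start with the natural ordering. For each selected break with no turning vertex, exchange its two vertices. This reverses that upper edge and no other edge.

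Every nonterminal vertex is now of type (a) or (b). Turning vertices and exchanged vertices are of type (b), so each selected break contains one of that type. Applying (c) at the terminal vertices bounds the expectation by $Cr^m(2\zeta)^{(d-6)_+/2}$.

A permutation with $d$ breaks is determined by their positions and by the order and orientation of the $d+1$ resulting intervals. There are at most $\binom{m-1}d(d+1)!\,2^{d+1}\le2(4m)^d$ such permutations. Since $4m\sqrt{2\zeta}\le1/2$ for large $p$, summing over $d$ proves the lemma. ∎

We now prove the theorem. Let $\mathcal C$ be the union of the two circles with centers $t\pm T$ and radius $T-\eta$. They enclose the spectrum of $\Sigma$.

Since $2\sqrt{0.11}<2/3$ and $(2/3)^s\le p^{-2}$, we have $|f|\le p^{-2}$ on $\mathcal D_-$ and $|f-1|\le p^{-2}$ on $\mathcal D_+$. Together with Cauchy's estimate, this gives

$$
|\operatorname{tr}f(\Sigma)-K(t)|\le p^{-1},\qquad\sup_{\mathcal C}|f'|\le Cp^{-2}. \tag{S.10}
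$$

For $z\in\mathcal C$,

$$
|z-\lambda_j|\ge|t-\lambda_j|-\eta\ge(1-\delta/8)|t-\lambda_j| .
$$

Hence $R_z=(zI-\Sigma)^{-1}$ equals $D^{1/2}O_zD^{1/2}$, where $D=(1-\delta/8)^{-1}|tI-\Sigma|^{-1}$ and $\|O_z\|\le1$.

The matrices $Z_b=B^{-1/2}D^{1/2}(G_b-\Sigma)D^{1/2}$ are i.i.d. and diffuse. By (S.2), for large $n$,

$$
\|\mathbb E(Z_b\otimes Z_b)\|\le(1-\delta/8)^{-2}(1-\delta)+o(1)\le1-\delta/2 .
$$

Expand every $G_b$ in (3.1) around $\Sigma$. The part of degree $m$ in the centered matrices is

$$
\frac1{2\pi\mathrm i\,(B)_m}\oint_{\mathcal C}f(z)\sum_{\mathrm{distinct}}\operatorname{tr}\{R_z(G_{b_1}-\Sigma)R_z\cdots(G_{b_m}-\Sigma)R_z\}\,dz .
$$

This is checked on monomials by expanding $R_z$ at infinity. Cyclic symmetry of the sum and integration by parts give

$$
U-\operatorname{tr}f(\Sigma)=\sum_{m=1}^k\frac1{2\pi\mathrm i\,m}\oint_{\mathcal C}f'(z)\,\frac{B^{m/2}}{(B)_m}\sum_{\mathrm{distinct}}\operatorname{tr}(O_zZ_{b_1}\cdots O_zZ_{b_m})\,dz .
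$$

Each trace is a sum of $p$ chains. For one chain, terms with different index sets are uncorrelated. Lemma S2 bounds the second moment of its normalized sum by

$$
C\frac{B^m}{(B)_m}m^6(1-\delta/2)^m\le Cm^6(1-\delta/4)^m,
$$

where we used $m/B\le\delta/4$. Minkowski's inequality and (S.10) yield $\|U-K(t)\|_2\le C/p$. Chebyshev's inequality proves the error bound.

For the computation, set $M_\varnothing=I$ and $M_S=\sum_{b\in S}M_{S\setminus\{b\}}G_b$ for $S\subseteq\{1,\dots,B\}$. The inner sum in (3.1) is $\sum_{|S|=j}\operatorname{tr}M_S$. This takes at most $B2^B=p^{O(1)}$ matrix multiplications. ∎

### S5. Proofs for Section 4

**Proof of Lemma 1.** Approximate $w$ on $[0,L_8^2]$ by a positive polynomial $v$, and fix a large $N$. By (S.2), these choices can be made so that

$$
\mathcal M=\{v(\Sigma)^{1/2}\}^{\otimes2}\,\mathcal S_N\,\{v(\Sigma)^{1/2}\}^{\otimes2}
$$

has norm within $\epsilon/3$ of $\rho[w(\Sigma)]$. Since $\|\mathcal M\|_F\le C$, for even $m$ we have

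$$
\|\mathcal M\|\le(\operatorname{tr}\mathcal M^m)^{1/m}\le C^{2/m}\|\mathcal M\|^{1-2/m}.
$$

Fix an even $m$ for which the middle term is within $\epsilon/3$ of $\|\mathcal M\|$. It remains to estimate $\operatorname{tr}\mathcal M^m$ consistently.

Split the first half of the sample into a fixed number of equal groups. In $v(\Sigma)$, replace each $\Sigma^j$ by a product of $j$ image covariance matrices from distinct groups. Using disjoint groups, this produces independent unbiased estimators $V_1,V_1',\dots,V_m,V_m'$ of $v(\Sigma)$. Diffuseness and independence give $\|\mathbb EV_j^\top V_j\|\le C$. Telescoping the products gives $\operatorname{Var}(x^\top V_jy)\le C/p$ for unit $x,y$. Hence, with $\|\cdot\|_*$ the nuclear norm,

$$
\operatorname{Var}\operatorname{tr}(V_jM)\le C\|M\|_*^2/p. \tag{S.11}
$$

From disjoint groups of size $N$ in the second half, form independent copies $Y_j$ of $\sqrt{N/(2n)}\,(G^{(N)}-G^{(N)\prime})$. They satisfy $\mathbb E(Y_j\otimes Y_j)=\mathcal S_N$. The statistic

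$$
\Xi=\operatorname{tr}(V_1Y_1\cdots V_mY_m)\operatorname{tr}(V_1'Y_1\cdots V_m'Y_m)
$$

has mean $\operatorname{tr}\mathcal M^m$. Let $\bar\Xi$ be its average over order $n$ disjoint $m$-tuples of $Y$'s, with the $V$'s held fixed.

Given the $V$'s, its mean is $\operatorname{tr}\prod_j\{(V_j\otimes V_j')\mathcal S_N\}$. As a function of $V_1$, this is $\operatorname{tr}(V_1M)$, where $M$ is a partial trace with

$$
\|M\|_*\le\|(I\otimes V_1')\mathcal S_N\|_F\prod_{j\ge2}\|(V_j\otimes V_j')\mathcal S_N\|_F .
$$

Independence gives $\mathbb E\|M\|_*^2\le C$, and the same argument applies to every $V_j$ and $V_j'$. By (S.11) and the Efron–Stein inequality, the conditional mean has variance $O(1/p)$.

Each trace in $\Xi$ is a bounded linear combination of boundedly many cyclic products $\prod_jn^{-1/2}y_{j-1}^\top V_jx_j$. Here $x_j,y_j$ are rows of the centered images used in $Y_j$. Put $\kappa_j=n^{-1}\mathbb E_V(y_{j-1}^\top V_jx_j)^2$. By (S.1) with $q=8$, $\|\kappa_j\|_4\le C$.

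The $\kappa_j$ with odd $j$ are independent, as are those with even $j$. The Cauchy–Schwarz inequality gives $\mathbb E\prod_j\kappa_j^2\le C$. The two traces are independent given the second half of the sample, so $\mathbb E\Xi^2\le C$.

Therefore $\operatorname{Var}\bar\Xi=O(1/n)$, and we take $\widehat\rho=(\bar\Xi_+)^{1/m}$. ∎

**Proof of Theorem 3.** (i) For an integer $j\ge2$, let $\mathcal P_j$ contain the laws with $L_8\le j$ and $\min_i|t-\lambda_i|\ge1/j$. Run Algorithm 1 with $L_8=j$ and $\delta=1/j$. By Lemma 1 and Theorem 2, the following hold with probability tending to one, uniformly on $\mathcal P_j$:

- if $\rho(t)>1-1/j$, it returns $*$;
- if $\rho(t)\le1-1/j$, it returns $K(t)$ or $*$;
- if $\rho(t)\le1-3/j$, it returns $K(t)$.

Let $j=j_n\to\infty$ slowly enough that these uniform error probabilities still vanish. Every sequence satisfying Assumptions 1–3 eventually lies in $\mathcal P_{j_n}$. This gives the required rule.

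(ii) Let $E_n=\{\widetilde K=K(t)\}$, where $K(t)$ is the count under $P$. Under each $P_g$ of Theorem 1, this event is a wrong answer. Validity along every sequence $g_n\in\mathcal G_n$ gives $\sup_{g\in\mathcal G_n}P_g^{\otimes n}(E_n)\to0$. By Theorem 1(iii), $P^{\otimes n}(E_n)\to0$. Validity at $P$ now forces $P^{\otimes n}(\widetilde K=*)\to1$. ∎

**Proof of Corollary 1.** The function $x^2\rho_M(x)$ is nonincreasing, because each $x/(x-\lambda_j)$ is. Also $\delta\le\lambda_*\le\lambda_1+\|\mathcal S\|^{1/2}\le C$. Hence $\rho_M(x)$ is bounded away from one, on the appropriate side, when $x$ is bounded away from $\lambda_*$. By (S.3), $\rho(t)=\rho_M(t)+o(1)$, which proves (i).

For (ii), let $w_x(y)=1/\max(x-y,\delta/2)$. The function $x\mapsto\rho[w_x(\Sigma)]$ is nonincreasing. By (S.3), it equals $\rho_M(x)+o(1)$ for $x\ge\lambda_*-\delta/2$.

Use Lemma 1 to estimate it, with a sufficiently small fixed error, on a grid of mesh $\delta/10$ covering $[0,C+\delta]$. Let $\widehat x$ be the first grid point at which the estimate is at most one. With probability tending to one,

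$$
\lambda_*-\delta/10<\widehat x\le\lambda_*+\delta/5 .
$$

The level $t=\widehat x+\delta/2$ is then at distance at least $0.3\delta$ from the spectrum. It satisfies $K(t)=K(\lambda_*)$ and $\rho(t)\le1-c_0$. Apply Theorem 2, with a union bound over the finitely many possible levels. ∎

### S6. Calculations for the Examples

In Example 1, Wick's formula gives

$$
\mathbb E\{(A-\Sigma)Y(A-\Sigma)\}=h^{-2}\operatorname{tr}(\Phi^2)\{\Sigma\operatorname{tr}(\Sigma Y)+\Sigma Y^\top\Sigma\}.
$$

The first term is a rank-one operator and yields (2.2). The second contributes $O(1/n)$. Illumination multiplies $\mathbb E(A\otimes A)$ by $\mathbb E\xi^4$.

For Example 2, substitute $s_{1,N}=-\gamma v$ in Lemma 2 and Theorem 2 of Liu, Yang and Jiang (2026). The spectral parameter becomes $x=v^{-1}+\langle y\rangle$, and the outlier equation for a spike $\lambda$ becomes $\lambda\langle y\rangle=x$. The upper edge is the stationary point of $x$ as a function of $v$, where $\gamma v^2\langle y^2\rangle=1$. This gives $\lambda_G=1+1/(v\langle y\rangle)$, which is the stated formula.

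Since $\langle b\rangle=1$, weighting by $b$ defines a probability distribution. Under it, apply Chebyshev's association inequality and then Jensen's inequality to the increasing function $(1-\gamma vb)^{-1}$. This gives $\langle y^2\rangle\ge\langle b^2\rangle\langle y\rangle^2$, strictly if there are two distinct positive values of $b$.

In the last case of the example, the nonzero eigenvalues of $\Phi$ are $m$, once, and $1$, with multiplicity $h-m$. Thus $\langle b^2\rangle\le2$ and $v<1/m$. The edge equation bounds the contribution of $b=m$ to $v\langle y\rangle$ by $1/m$. The other eigenvalues contribute at most $v/(1-v)<1/(m-1)$. Hence $\lambda_G\ge(m+1)/2$.
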